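# Generic treatment effects for greedy causal trees: impurity decrease and convergence rates of HTERF

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theory of the causal forest HTERF requires functions in the ♠-class, which excludes heterogeneity that no single cut can detect. We ask how much of the heterogeneity of a *typical* smooth treatment effect one cut detects. An open and dense set of smooth functions of $d$ covariates lies in the ♠-class. For each of them we compute the exact exponent $\theta$ such that the best cut of any rectangle explains at least a constant times the $\theta$-th power of its variance. The largest value is $\lfloor (d+2)^2/4\rfloor/(d+2)$, so the widely assumed sufficient impurity decrease condition is generic if and only if $d\le2$.

In randomized experiments HTERF nevertheless attains, generically and in every dimension, the best $L^2$ approximation rate available to a tree. In supremum norm the effective dimension of a tree is generically at most $\max(d,d^2/4)$, and it is at least $d^2/4-O(d)$ on a non-empty open set.

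**Keywords:** causal forest, heterogeneous treatment effect, sufficient impurity decrease, genericity, uniform convergence

## 1. Introduction

A greedy tree examines one covariate at a time. If the treatment effect varies on a cell while all its one-dimensional averages are flat, the splitting criterion sees nothing. Jocteur et al. (2024) exclude this situation for HTERF through the ♠-class of Elie-Dit-Cosaque and Maume-Deschamps (2022), and they note that this class contains a family dense among non-negative continuous functions. Polynomial rates for greedy trees usually rest on a quantitative version of the same idea, the sufficient impurity decrease (SID) condition of Chi et al. (2022).

Density does not tell us whether such conditions are the rule or the exception. We therefore ask: **which quantitative form of the ♠ property holds for a generic smooth effect, and what does it give for HTERF?** The answer has three parts.

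1. Generic functions satisfy a power-law form of ♠, with an exponent that can be read from their derivatives. This yields a necessary and sufficient condition for SID. From dimension three on, SID fails on a non-empty open set.
2. This failure costs nothing in $L^2$. With leaves of size $k_n$, the bias is of order $(k_n/n)^{1/d}$.
3. It has a cost in supremum norm. On an open set of smooth effects, a tree has error $(k_n/n)^{(4+o(1))/d^2}$, where $o(1)$ refers to large $d$. This is much worse than a regular grid with the same number of cells.

Section 2 sets out the framework and Section 3 recalls the algorithm. Section 4 reviews earlier work and states the results. Examples are given in Section 5 and conclusions in Section 6. The proofs are in Appendices A and B.

## 2. Inference for treatment effect

### 2.1. The causal framework

We observe independent copies $(Y_i,\mathbf X_i,W_i)_{i\le n}$ of $(Y,\mathbf X,W)$, where $W\in\{0,1\}$ and $Y=Y(W)$. The target is
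$$\tau(\mathbf x)=\mathbb E[Y(1)-Y(0)\mid \mathbf X=\mathbf x].$$

**Assumption 2.1.**

- $\mathbf X$ is uniform on $\mathcal X=[0,1]^d$, with $d\ge2$.
- $W$ is independent of $(\mathbf X,Y(0),Y(1))$, and $0<\mathbb P(W=1)<1$.
- $\mathbb E[e^{|Y(w)|/K}\mid\mathbf X]\le2$ for some $K>0$ and for $w=0,1$.
- $\tau\in C^\infty(\mathcal X)$.

The baseline $\mathbb E[Y(0)\mid\mathbf X]$ need not be smooth. Independent covariates with smooth positive densities reduce to the uniform case by quantile transformations. We give $C^\infty(\mathcal X)$ the topology of the $C^{2d+1}$ norm, and call a property *generic* if it holds on an open and dense set.

### 2.2. Marginals and the ♠-class

For a rectangle $A=\prod_j[a_j,a_j+h_j]\subset\mathcal X$, let $|A|$ be its volume. Put
$$\operatorname{osc}(A)=\sup_A\tau-\inf_A\tau,\qquad V(A)=\operatorname{Var}(\tau(\mathbf X)\mid\mathbf X\in A).$$
The $j$-th *marginal* of $\tau$ on $A$ is
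$$m_{A,j}(z)=\int_{[0,1]^{d-1}}\tau\big(z,(a_l+r_lh_l)_{l\ne j}\big)\,d\mathbf r,\qquad z\in[a_j,a_j+h_j],$$
where $z$ occupies the $j$-th position. This formula also covers rectangles with sides of length zero. The function $\tau$ is in the ♠-class if it is constant on every rectangle on which all its marginals are constant.

## 3. Estimation with HTERF

### 3.1. Algorithm

Each of the $B$ trees uses two disjoint subsamples, whose indices are drawn independently of the data. The first subsample builds the tree. A node $A$ is cut into $A_L$ and $A_R$ so as to maximize
$$\Delta(A,j,z)=\frac{N(A_L)N(A_R)}{N(A)^2}\big(\hat\tau_{A_L}-\hat\tau_{A_R}\big)^2,$$
where $N$ counts observations and $\hat\tau_R$ is the treated mean minus the control mean in $R$. The second subsample provides a difference of means in each leaf. The estimator $\hat\tau_{B,n}$ is the average over the trees.

**Assumption 3.1.**

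1. $B$ grows at most polynomially in $n$, and both subsample sizes are at least a fixed fraction of $n$.
2. All covariates are candidates at every node.
3. A cut is admissible if each child contains at least $k_n$ observations of each treatment group in each subsample. A node is cut whenever it has an admissible cut.
4. $k_n/\ln n\to\infty$ and $k_n/n\to0$.

We write
$$v_n=k_n/n,\qquad e_n=\sqrt{\ln n/k_n}.$$
The leaf size of Jocteur et al. (2024) is $k_n\asymp\sqrt n(\ln n)^\beta$ with $\beta>5/2$. It satisfies $k_n^2\ge n\ln n$, that is, $e_n\le v_n^{1/2}$.

### 3.2. Theoretical criterion

Let $u=|A_L|/|A|$, and let $\bar\tau_R$ be the mean of $\tau$ on $R$. Define
$$\Delta^\star(A,j,z)=u(1-u)(\bar\tau_{A_R}-\bar\tau_{A_L})^2,\qquad s_j(A)=\max_z\Delta^\star(A,j,z)^{1/2},\qquad s(A)=\max_js_j(A).$$
Since $\Delta^\star$ is the population CART criterion for $\tau$, we have $s(A)^2\le V(A)$. A cut is *half-optimal* if $(\Delta^\star)^{1/2}\ge s(A)/2$.

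With $\mu(r)=m_{A,j}(a_j+rh_j)$,
$$\bar\tau_{A_R}-\bar\tau_{A_L}=g(u):=\int_0^1[\mu(u+(1-u)r)-\mu(ur)]\,dr. \tag{3.1}$$
This integrates $\mu'$ against a non-negative weight of mass $1/2$. Hence $g(u)=\frac12h_jm_{A,j}'(\xi)$ for some $\xi$, and
$$h_j\inf|m'_{A,j}|\le4s_j(A)\le h_j\sup|m'_{A,j}|. \tag{3.2}$$

The SID condition requires $s(A)^2\ge\lambda V(A)$ for some $\lambda>0$ and all rectangles $A$.

## 4. Generic behaviour of HTERF

### 4.1. Existing results

Theorem 4.1 of Jocteur et al. (2024) states pointwise almost sure consistency under ♠ and further conditions, without a rate. Scornet et al. (2015) and Klusowski and Tian (2024) treat additive regression functions. Under SID, Chi et al. (2022) and Mazumder and Wang (2023) obtain polynomial rates whose exponent depends on $\lambda$. The latter also give sufficient conditions for SID in additive models. Xu et al. (2026) study stopping rules and spatial adaptation for CART.

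The closest technique is that of Klusowski (2019), who deduces balanced cuts from a non-vanishing derivative of the marginals. Condition (R1) and Lemma A.1 below follow that idea.

Among negative results, Cattaneo et al. (2025) show that causal trees can converge slowly in supremum norm, because tiny leaves have large variance. Our lower bound is instead a bias effect in large leaves. For Boolean covariates, Tan et al. (2024) relate the success of greedy trees to the Fourier structure of the target. Blanc et al. (2021) show that failures can survive perturbations of the covariate law.

To our knowledge, it has not been determined whether SID is generic for continuous covariates.

### 4.2. New results

**Definition 4.1.** A function $\tau\in C^\infty(\mathcal X)$ is *regular* if the following two conditions hold.

- **(R1)** For every rectangle $A$, possibly degenerate, and every $j$ and $z$, one of $m_{A,j}^{(1)}(z),\dots,m_{A,j}^{(2d)}(z)$ is non-zero.
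- **(R2)** At every point of $\mathcal X$, the vanishing members of the family
$$\partial_j^k\tau\ \ (1\le k\le2d),\qquad \partial_i\partial_j\tau\ \ (i<j),\qquad x_j,\qquad1-x_j$$
have linearly independent gradients.

**Theorem 4.1.** *Regular functions belong to the ♠-class and form an open and dense set. More precisely, for every $\tau\in C^\infty(\mathcal X)$, the function $\tau+P$ is regular for Lebesgue-almost every polynomial $P$ of degree at most $2d$.*

For regular $\tau$, let $\nu_j(\mathbf x)=\min\{k\ge1:\partial_j^k\tau(\mathbf x)\ne0\}$. At most $d$ gradients can be independent, so
$$\sum_j(\nu_j(\mathbf x)-1)\le d. \tag{4.1}$$
Define
$$\theta(\tau)=\max\Big\{1,\ \max_{\mathbf x,\ i\ne j}\frac{\nu_i(\mathbf x)\nu_j(\mathbf x)}{\nu_i(\mathbf x)+\nu_j(\mathbf x)}\Big\},\qquad \theta_d=\frac{\lfloor(d+2)^2/4\rfloor}{d+2}.$$
By (4.1), $\theta(\tau)\le\theta_d$. The first values are $\theta_2=1$, $\theta_3=6/5$ and $\theta_4=3/2$.

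**Theorem 4.2.** *Let $\tau$ be regular. There is $c>0$ such that*
$$s(A)^2\ge c\,V(A)^{\theta}\quad\text{for all rectangles }A \tag{4.2}$$
*if and only if $\theta\ge\theta(\tau)$. In particular, $\tau$ satisfies SID if and only if the system*
$$\partial_i\tau=\partial_j\tau=\partial_i^2\tau=0$$
*has no solution in $\mathcal X$ for any $i\ne j$.*

**Corollary 4.3.** *Inequality (4.2) holds generically with $\theta=\theta_d$. On a non-empty open set it fails for every $\theta<\theta_d$. Thus SID is generic for $d=2$, and it is not even dense for $d\ge3$.*

For $d=1$, SID is generic by (R1) and Lemma A.1. We now turn to the estimator.

**Theorem 4.4.** *Let Assumptions 2.1 and 3.1 hold with $\tau$ regular, and put*
$$D=\max\{d,\ 1+(d-2)\theta(\tau)\}\le\max\{d,\ d^2/4\}.$$
*Then, almost surely,*
$$\|\hat\tau_{B,n}-\tau\|_{L^2}=O\big(v_n^{1/d}+e_n\big),\qquad \|\hat\tau_{B,n}-\tau\|_\infty=O\big(v_n^{1/D}+e_n^{1/\theta(\tau)}\big).$$
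*If $k_n^2\ge n\ln n$, these bounds reduce to $O(v_n^{1/d})$ and $O(v_n^{1/D})$.*

**Remark 4.1.** The term $v_n^{1/d}$ cannot be improved for a tree. Take a rectangle on which no first derivative of $\tau$ vanishes. By (3.2), its subrectangles satisfy $V(A)\ge c|A|^{2/d}$. Jensen's inequality then gives an $L^2$ error of at least $cv_n^{1/d}$ for any tree with at most $n/k_n$ leaves. Choosing $k_n$ to balance the two terms in Theorem 4.4 gives the $L^2$ rate $(\ln n/n)^{1/(d+2)}$.

For $d\le4$ we have $D=d$. In higher dimension one might hope that the tree never visits the rectangles responsible for $\theta(\tau)>1$. The next theorem shows that it can visit them, and that small perturbations do not prevent this.

**Theorem 4.5.** *Let $d\ge8$, $p=\lfloor d/2\rfloor-1$ and*
$$D_-=\frac{1+p(d-2)}2,\qquad\text{so that}\quad D_->d\quad\text{and}\quad D_-\ge\frac{d^2-5d+8}4 .$$
*There is a non-empty open set $\mathcal U$ of regular functions with the following property. Let $\tau\in\mathcal U$, let Assumptions 2.1 and 3.1 hold, and let $k_n^2\ge n\ln n$. Then, almost surely for large $n$, every tree has a leaf $A$ with*
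$$\operatorname{osc}(A)\ge c\,v_n^{1/D_-}.$$
*In particular $\|\hat\tau_{1,n}-\tau\|_\infty\ge\frac c2v_n^{1/D_-}$.*

The smallest effective dimension for which a uniform bound holds generically for one tree is therefore $d^2/4+O(d)$.

### 4.3. Interpretability

Theorem 4.2 of Jocteur et al. (2024) says that cuts are eventually informative down to any fixed height. For regular effects this extends much deeper.

**Corollary 4.6.** *Add a fixed number of independent uniform covariates on which $\tau$ does not depend, and suppose that $\tau$ is regular in its $d$ informative variables. Then Theorem 4.4 remains valid. Almost surely for large $n$, every node of volume at least $C\max(v_n,e_n^{d/2})$ is cut along an informative variable. If $d\ge4$ and $k_n^2\ge n\ln n$, only a bounded number of final cuts on each branch can be uninformative.*

## 5. Examples

### 5.1. A stable failure of SID

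On a cube centred at the origin, take
$$\tau=x_1x_2+x_1^3+x_2^2+x_3+x_1^2x_3,$$
and let $A$ be the centred rectangle with half-sides $\sigma^{1/3},\sigma^{1/2},\sigma$. Each marginal varies by $O(\sigma)$, while the term $x_1x_2$ gives $V(A)\ge\sigma^{5/3}/9$. Hence $s(A)^2/V(A)=O(\sigma^{1/3})$.

The origin is a non-degenerate solution of $\partial_1\tau=\partial_2\tau=\partial_1^2\tau=0$. A small perturbation therefore moves the bad rectangles without removing them.

### 5.2. Gaussian mixtures

Positive Gaussian mixtures are the dense family of ♠ functions put forward by Jocteur et al. (2024). Convolution and Riemann sums show that they approximate every positive smooth function in $C^{2d+1}$ norm. Adding a constant to $\tau$ changes neither $s$ nor $V$. So some of these mixtures violate SID when $d\ge3$, and some obey the lower bound of Theorem 4.5 when $d\ge8$.

### 5.3. An effect that stalls the tree

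Write the covariates as $(x,y,z,t)$, with $t\in[0,1]^\ell$ and $\ell=d-3$. Let $L_0=t_\ell-\frac12$ and $L_i=t_i-t_\ell$ for $1\le i<\ell$. For small $\delta>0$, put
$$\tau_\delta=\frac1\delta\sum_{i=1}^\ell t_i+z(3x-2y+z+L_0)+\delta xy+\sum_{k=1}^{p-1}\big(L_kx^k+L_{p-1+k}y^k\big). \tag{5.1}$$

The tree resolves $t$ finely, so the $L_i$ act as parameters that vary from branch to branch. On a branch where $L_0\approx3h/2$, the interaction with $z$ makes the tree cut $x$ and $y$ down to width $h$, after which cuts along $z$ are preferred. For suitable values of the other $L_i$, the marginals in $x$ and $y$ are then flat to order $p$. The tree spends its remaining cuts on $z$ and $t$, and leaves the interaction $\delta xy$ unresolved.

Appendix B proves that such a branch exists at every small scale $h$, for every regular function near $\tau_\delta$.

## 6. Discussion

For smooth effects in fixed dimension, the ♠ hypothesis is generic, whereas SID is a real restriction from dimension three on. That restriction is not needed for the optimal $L^2$ approximation rate. Uniform accuracy, which matters for individual treatment decisions, does deteriorate in higher dimension.

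We have determined the generic uniform exponent exactly for $d\le4$ and to leading order for large $d$. We do not know whether a loss occurs for $d=5,6,7$. The lower bound concerns individual trees, and averaging might reduce it. Finally, we have assumed a randomized treatment, since under confounding the empirical criterion need not approach $\Delta^\star$.

## A. Proofs of genericity and of the upper bounds

In this appendix, $c$ and $C$ are positive constants that may depend on the model but not on the rectangle or on $n$.

**Proof of Theorem 4.1.** By (R1), no marginal is constant along a side of positive length. This gives ♠.

Suppose that irregular functions converge to $\tau$. Along a subsequence they violate the same condition, with the same index $j$ or the same subfamily, at convergent rectangles and points. The violation passes to the limit. Hence regularity is an open property.

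For (R1), fix $j$ and all coefficients of $P$ except those of $x_j,\dots,x_j^{2d}$. The point $z$ and the other $d-1$ sides of $A$ involve $2d-1$ parameters. The vanishing of the $2d$ derivatives is a triangular system, which determines the $2d$ free coefficients smoothly from these parameters. The bad coefficients thus form a null set, and Fubini's theorem applies.

For (R2) we use the classical transversality argument of Thom. Fix a relatively open face $\Phi$ of the cube, of any dimension, and a subfamily $J$ of the listed derivatives. The map sending $(\mathbf x,P)$, with $\mathbf x\in\Phi$, to these derivatives of $\tau+P$ at $\mathbf x$ is a submersion, since it is already one in $P$. By the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2), for almost every $P$ the point $0$ is a regular value of the resulting map $\Phi\to\mathbb R^J$. Taking all $\Phi$ and $J$ gives (R2). □

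From now on $\tau$ is regular and $\theta=\theta(\tau)$.

**Lemma A.1.** *For all $A$, $j$ and $1\le k\le2d$,*
$$h_j^k\sup|m_{A,j}^{(k)}|\le Cs_j(A),\qquad s_j(A)\ge ch_j^{2d}. \tag{A.1}$$
*A half-optimal cut is balanced, meaning that $u\in[c,1-c]$. If it is along $j$, both children have $j$-th side at least*
$$c\,s(A)\big/\sup_A|\partial_j\tau|. \tag{A.2}$$

*Proof.* Fix $z$ and put $M=\max_{1\le k\le2d}h_j^k|m_{A,j}^{(k)}(z)|$. By (R1) and compactness, $M\ge ch_j^{2d}$.

The quantity $s_j$ is a seminorm of the rescaled marginal $\mu$. It is dominated by the supremum norm and vanishes only on constants. By equivalence of norms in finite dimension, the Taylor polynomial of degree $2d$ at $z$ has seminorm at least $cM$. The remainder is $O(h_j^{2d+1})=O(h_jM)$. Thus $s_j\ge cM$ when $h_j$ is below some $h_0>0$. On the compact family of rectangles with $h_j\ge h_0$, the function $s_j$ is continuous and positive. This proves (A.1).

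By (3.1) and (A.1), any cut along $j$ has $(\Delta^\star)^{1/2}\le C\sqrt{u(1-u)}\,s_j(A)$. So half-optimal cuts are balanced. They also satisfy $h_j\sup_A|\partial_j\tau|\ge4s_j(A)\ge2s(A)$, which gives (A.2). □

Let $\Pi(A)$ be the product of the two largest sides of $A$.

**Lemma A.2.** *For all $A$ and $j$,*
$$h_j\sup_A|\partial_j\tau|\le C\big(s(A)+\Pi(A)\big),\qquad \Pi(A)\le Cs(A)^{1/\theta},\qquad|A|\le Cs(A)^{d/2}.$$
*Consequently $\operatorname{osc}(A)\le C(s(A)+\Pi(A))\le Cs(A)^{1/\theta}$.*

*Proof.* For $\mathbf x\in A$ and $1\le k\le 2d$,
$$|\partial_j^k\tau(\mathbf x)-m_{A,j}^{(k)}(x_j)|\le C\max_{l\ne j}h_l. \tag{A.3}$$
With $k=1$ and (A.1), this gives the first bound.

If one of the other bounds failed, it would fail along a sequence with $s(A)\to0$. By (A.1), a subsequence shrinks to a point $\mathbf x$. By (A.3), eventually $|m_{A,j}^{(\nu_j(\mathbf x))}|\ge c$, and so $h_j\le Cs(A)^{1/\nu_j(\mathbf x)}$ for all $j$. Now $1/\nu_i+1/\nu_j\ge1/\theta$ for $i\ne j$. Also $\sum_j1/\nu_j\ge d^2/\sum_j\nu_j\ge d/2$ by (4.1). Both bounds therefore hold along the subsequence, a contradiction. □

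**Proof of Theorem 4.2.** Lemma A.2 gives (4.2) for exponents at least $\theta(\tau)$. Exponents below $1$ fail, because $s^2\le V$ and $V$ takes arbitrarily small positive values.

Suppose now that $\theta(\tau)=pq/(p+q)>1$, with $p=\nu_i(\mathbf x)$ and $q=\nu_j(\mathbf x)$. By (R2), the functions of the family that vanish at $\mathbf x$ are part of a local coordinate system. Moving $\mathbf x$ slightly, we obtain:

> (∗) an interior point where $\partial_i\partial_j\tau\neq0$, and where the functions $\partial_i^k\tau$ ($1\le k<p$) and $\partial_j^k\tau$ ($1\le k<q$) vanish with independent gradients.

For a rectangle with centre $\mathbf c$ and sides $\mathbf h$, consider the numbers $m_{A,i}^{(k)}(c_i)$ for $1\le k<p$ and $m_{A,j}^{(k)}(c_j)$ for $1\le k<q$. They are smooth in $(\mathbf c,\mathbf h)$ and reduce to the functions in (∗) at $\mathbf h=0$. By the implicit function theorem, they all vanish at some centre $\mathbf c(\mathbf h)$ that tends to the point (∗).

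Choose $h_i=\sigma^{1/p}$, $h_j=\sigma^{1/q}$, and all other sides equal to $\sigma$. Taylor's formula and (3.2) give $s(A)\le C\sigma$. Integrating by parts, the covariance on $A$ of $\tau$ with $(X_i-c_i)(X_j-c_j)$ equals $\partial_i\partial_j\tau(\xi)h_i^2h_j^2/144$ for some $\xi\in A$. The Cauchy–Schwarz inequality then gives
$$V(A)\ge c(h_ih_j)^2=c\,\sigma^{2/\theta(\tau)}.$$
Letting $\sigma\to0$ excludes every smaller exponent.

Finally, $pq/(p+q)>1$ exactly when one of $p,q$ is at least $3$ and the other is at least $2$. This is the criterion for SID. □

**Proof of Corollary 4.3.** Only the open set remains to be found. For $d=2$ the set of regular functions serves. For $d\ge3$, let $p=\lceil(d+2)/2\rceil$ and $q=\lfloor(d+2)/2\rfloor$. In coordinates centred in the cube, take
$$x_1x_2+\sum_{k=2}^{p-1}y_kx_1^k+\sum_{k=2}^{q-1}y_k'x_2^k,$$
where the $y_k$ and $y'_k$ are the other $d-2$ coordinates. At the origin, the $d$ functions in (∗) vanish with invertible Jacobian. So every nearby function has a point (∗). The lower bound on $V$ and the upper bound on $s$ just proved used only (∗), and $pq/(p+q)=\theta_d$. □

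The next result shows that rectangles with hidden heterogeneity cover little volume.

**Proposition A.3.** *For small $\sigma>0$ there is a function $\Omega_\sigma$ with $\|\Omega_\sigma\|_{L^2}\le C\sigma$ such that $\operatorname{osc}(A)\le\Omega_\sigma(\mathbf x)$ whenever $\mathbf x\in A$ and $s(A)\le\sigma$.*

*Proof.* For any subfamily $J$ of the functions in (R2) and any numbers $\varepsilon_f>0$,
$$\big|\{\mathbf x:|f(\mathbf x)|\le\varepsilon_f\text{ for all }f\in J\}\big|\le C\prod_{f\in J}\min(1,\varepsilon_f). \tag{A.4}$$
Indeed, near each point the vanishing functions can be taken as coordinates and the others are bounded away from zero. Compactness then gives (A.4).

Fix $i\ne j$ and numbers $a\ge b$ in $\{1,\frac12,\frac14,\dots\}$ with $ab>\sigma$. Consider the rectangles with $s(A)\le\sigma$ whose two largest sides are $h_i\in(a/2,a]$ and $h_j\in(b/2,b]$. By (A.1), they exist only if $a\le C\sigma^{1/(2d)}$, which we assume. By (A.1) and (A.3), they lie in
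$$E_{i,j,a,b}=\big\{|\partial_i^k\tau|\le C(\sigma a^{-k}+b),\ \ |\partial_j^k\tau|\le C(\sigma b^{-k}+a)\ \text{ for }1\le k\le2d\big\}.$$

Write $a=\sigma^\alpha$, $b=\sigma^\beta$ and $\gamma=1-\alpha-\beta>0$. For small $\sigma$ we have $(2d+1)\alpha\ge1$. So (A.4) gives $|E_{i,j,a,b}|\le C\sigma^\kappa$, where
$$\kappa=\sum_{k\ge1}\min\{\beta,(1-k\alpha)_+\}+\sum_{k\ge1}\min\{\alpha,(1-k\beta)_+\}.$$
Each sum is at least the corresponding integral over $[1,\infty)$. Since $\beta\ge\alpha$,
$$\kappa\ge\frac{\beta\gamma+\beta^2/2}{\alpha}+\frac{\alpha\gamma}{\beta}\ge2\gamma+\frac\beta2 .$$
Therefore $(ab)^2|E_{i,j,a,b}|\le C\sigma^2b^{1/2}$, and the sum over $i,j,a,b$ is $O(\sigma^2)$. By Lemma A.2 we may take
$$\Omega_\sigma=C\sigma+C\max_{i,j,a,b}ab\,\mathbb 1_{E_{i,j,a,b}}.\qquad\square$$

**Proposition A.4.** *If $A$ is reached from $\mathcal X$ by half-optimal cuts, then $\operatorname{osc}(A)\le C|A|^{1/D}$.*

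*Proof.* Let $R$ be any node on the path to $A$. Its ancestors have $\Pi\ge\Pi(R)$, and hence $s\ge c\Pi(R)^\theta$. By (A.2), every side of $R$ is at least $c\Pi(R)^\theta$. So
$$|R|\ge c\,\Pi(R)^{1+(d-2)\theta}\ge c\,\Pi(R)^D. \tag{A.5}$$

Let $A'$ be the last node of the path, $A$ included, with $s(A')\le\Pi(A')$. If there is none, let $A'$ be the root. Put $\Lambda=s(A')+\Pi(A')$ and $\omega=\operatorname{osc}(A)$. Then $|A'|\ge c\Lambda^D$ by (A.5), and $\omega\le C\Lambda$.

Every node $R$ after $A'$ has $s(R)>\Pi(R)$, so $s(R)\ge c\operatorname{osc}(R)\ge c\omega$. On $A'$ we have $|\partial_j\tau|\le C\Lambda/h_j(A')$. Using (A.2), and the balance of the cut of $A'$ itself, we get $h_j(A)\ge c\,h_j(A')\,\omega/\Lambda$ for every $j$. Hence
$$|A|\ge c\Lambda^{D-d}\omega^d\ge c\,\omega^D.\qquad\square$$

**Lemma A.5.** *There are constants $c$ and $C_0$ such that, almost surely for large $n$, the following hold in every tree.*

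1. *Each leaf has volume at least $cv_n$, and its estimate is within $C_0e_n$ of the mean of $\tau$ on the leaf.*
2. *Each node with $|A|\ge C_0v_n$ is cut, and its cut satisfies $(\Delta^\star)^{1/2}\ge s(A)-C_0e_n$.*

*Proof.* Consider the average over a subsample of $Y^r\mathbb 1\{\mathbf X\in R,W=w\}$, for $r,w\in\{0,1\}$. Almost surely for large $n$, simultaneously for all rectangles $R$ and all $2B$ subsamples, it differs from its expectation by at most
$$C\big(\sqrt{|R|\ln n/n}+\ln n/n\big).$$
To see this, enclose $R$ between two rectangles of the grid of mesh $1/n$, whose difference has volume $O(1/n)$. Apply Bernstein's inequality to the grid rectangles, and to their differences with $|Y|^r$ in place of $Y^r$. There are polynomially many such events, so the Borel–Cantelli lemma applies.

It follows that the children of an admissible cut have volume at least $cv_n$. Conversely, a cut whose children have volume at least $Cv_n$ is admissible. On rectangles of volume at least $cv_n$, counts have relative error $O(e_n)$, and $\hat\tau_R=\bar\tau_R+O(e_n)$ by randomization. This proves the first claim.

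It also shows that $|\Delta^{1/2}-(\Delta^\star)^{1/2}|=O(e_n)$ for admissible cuts. The theoretically optimal cut is balanced by Lemma A.1, so it is admissible when $|A|\ge C_0v_n$. This proves the second claim. □

**Proof of Theorem 4.4.** On the branch of $\mathbf x$, let $A$ be the first node with $s(A)\le2C_0e_n$ or $|A|<C_0v_n$. By Lemma A.5 it exists, and all earlier cuts are half-optimal. The error of the tree at $\mathbf x$ is at most $\operatorname{osc}(A)+C_0e_n$.

In the first case $\operatorname{osc}(A)\le Ce_n^{1/\theta}$ by Lemma A.2. In the second case $\operatorname{osc}(A)\le Cv_n^{1/D}$ by Proposition A.4. This proves the uniform bound.

Let $\sigma$ be the smallest value of $s$ among $A$ and its ancestors. By (A.2), $|A|\ge c\sigma^d$. So in both cases $\sigma\le\sigma_n:=C(v_n^{1/d}+e_n)$. The error of each tree, and hence of their average, is at most $\Omega_{\sigma_n}(\mathbf x)+C_0e_n$. Proposition A.3 gives the $L^2$ bound.

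The last assertion follows from $e_n\le v_n^{1/2}$ and $2\theta\le(d+2)/2\le d\le D$. □

**Proof of Corollary 4.6.** An uninformative cut has $\Delta^\star=0$, so it is never half-optimal. Lemma A.5 is unchanged, and the preceding proof follows only half-optimal cuts. It therefore still applies.

If $|A|\ge C\max(v_n,e_n^{d/2})$ with $C$ large, Lemma A.2 gives $s(A)\ge c|A|^{2/d}\ge2C_0e_n$. The cut of $A$ is then half-optimal, and so informative. If $d\ge4$ and $k_n^2\ge n\ln n$, then $e_n^{d/2}\le v_n$. A node of volume $O(v_n)$ contains $O(1)$ leaves, which gives the last claim. □

## B. Proof of the lower bound

Let $\mathcal U$ be the set of regular functions $\tau=\tau_\delta+\rho$ with $\|\rho\|_{C^{2d+1}}<\delta^2$, where $\tau_\delta$ is given by (5.1). By Theorem 4.1 it is open and non-empty.

In Steps 1 to 5, the constants $c$, $C$ and $O(\cdot)$ depend only on $d$. We fix $\delta$ small in terms of these constants, and then take $n$ large. Subscripts on $\tau$ denote derivatives.

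Let $h=2^{-N}$, where $N$ is the largest integer with $h^{2D_-}\ge C_0v_n$. Thus $h^{2D_-}$ is of order $v_n$. We have $e_n\le v_n^{1/2}$ and $D_->3p$. By Lemma A.5, every node of volume at least $h^{2D_-}$ is therefore cut, with
$$(\Delta^\star)^{1/2}\ge s(A)-h^{3p}. \tag{B.1}$$

We construct a branch of the given tree. At cuts along $x$, $y$ or $z$ we take the left child. The nodes of the branch then have the form
$$[0,h_x]\times[0,h_y]\times[0,h_z]\times Q.$$
Let $w$ be the largest side of $Q$.

**Step 1: cuts along $t$ and $z$.** Every $t_i$-marginal has slope in $[1/(2\delta),2/\delta]$. Every $z$-marginal $m$ has $m''\in[1,3]$, so $\sup|m'|\ge h_z/2$. After rescaling to $[0,1]$, the function $m'/\sup|m'|$ is $6$-Lipschitz with supremum norm one. Such functions form a compact family, which gives $s_z\ge ch_z\sup|m'|$. Thus
$$s(A)\ge w/(8\delta),\qquad s_z\ge ch_z^2. \tag{B.2}$$
By (3.1), half-optimal cuts along $t_i$ or $z$ are balanced, with an absolute constant.

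**Step 2: the target.** For small $(a,b,\phi)$, consider the following equations in $t$:
$$\int_0^1\partial_x^k\tau(0,br,0,t)\,dr=\int_0^1\partial_y^k\tau(ar,0,0,t)\,dr=0\quad(1\le k<p),\qquad \tau_z(0,0,0,t)=\phi. \tag{B.3}$$
If $d$ is odd, add the equation $L_{2p-1}(t)=0$. There are then $\ell$ equations.

For $\rho=0$ they read $L_0=\phi$, $L_1=-\delta b/2$, $L_p=-\delta a/2$, and $L_i=0$ for all other $i$. The perturbation $\rho$ changes the system by $O(\delta^2)$ in $C^1$ norm. So there is a smooth solution $T(a,b,\phi)$ near $(\frac12,\dots,\frac12)$, and
$$\partial_\phi T_i=1+O(\delta),\qquad \partial_aT_i=O(\delta),\qquad\partial_bT_i=O(\delta). \tag{B.4}$$

Since $p\ge3$, the derivatives $\tau_x,\tau_y,\tau_z,\tau_{xx},\tau_{yy}$ vanish at $(0,0,0,T(0,0,0))$. At that point every $L_i$ is $O(\delta^2)$. Suppose that $h\le H\le1$, that $h_x,h_y\le2H$, and that $Q$ contains a point $T(a,b,\phi)$ with $0\le a,b,\phi\le2h$. Differentiating (5.1) and comparing with $(0,0,0,T(0,0,0))$ gives, on the node,
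$$\begin{gathered}\tau_x=3z+O(E),\qquad\tau_y=-2z+O(E),\qquad\tau_z=3x-2y+\phi+2z+O(E),\\ \tau_{xx}=O(E),\qquad\tau_{yy}=O(E),\qquad\text{where }E=\delta(H+z)+w.\end{gathered} \tag{B.5}$$

**Step 3: descent to width $h$.** Let $n_x$ and $n_y$ count the cuts made so far along $x$ and $y$, and put $H=2^{-n_y}$. For a large constant $K_0$, let $F$ be the set of pairs $(a,b)$ such that
$$|a-2^{n_x}h_xh|\le K_0\delta h2^{-n_x},\qquad|b-2^{n_y}h_yh|\le K_0\delta h2^{-n_y}.$$
This set will contain the final values of $(h_x,h_y)$. We also keep an interval $I$, initially $[1.4h,1.6h]$, and call $T(F\times I)$ the *tube*.

Until $n_x=n_y=N$, we maintain the following properties by induction.

- **(a)** $n_x-n_y\in\{0,1\}$, and both $2^{n_x}h_x$ and $2^{n_y}h_y$ are $1+O(\delta)$.
- **(b)** $h_z\ge cH$, and all sides of $Q$ are at least $c\delta H^2$.
- **(c)** The tube lies in $Q$ and decreases along the branch.

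They hold at the root. They imply $|A|\ge c\delta^\ell h^{2d-3}\gg h^{2D_-}$, and (B.2) gives $s(A)\ge cH^2$. By (B.1), the node is cut, and the cut is optimal up to a factor $1-O(h^{3p-2})$. Before the descent ends we have $H\ge2h$, so $\phi\le0.8H$ for $\phi\in I$.

Suppose first that the cut is along $x$, $y$ or $z$, and put $G=H+h_z$. By (B.2) and (B.5), $w/\delta\le CG(G+w)$. Hence
$$w\le C\delta G^2,\qquad E\le C\delta G. \tag{B.6}$$
If the cut is along $x$ or $y$, then $ch_z^2\le s_z\le CHG$, so $h_z\le CH$. Whenever (B.6) holds and $h_z\le CH$, formulas (3.2) and (B.5) give the following values, up to $O(\delta)$.

| State | $4s_x/(Hh_z)$ | $4s_y/(Hh_z)$ | Upper bound on $4s_z/(Hh_z)$ if $h_z\le H/20$ |
|---|---|---|---|
| $n_x=n_y$ | $1.5$ | $1$ | $1.4$ |
| $n_x=n_y+1$ | $0.75$ | $1$ | $0.65$ |

So the cuts along $x$ and $y$ alternate, starting with $x$. A cut along $z$ requires $h_z>H/20$. It is balanced, so it preserves $h_z\ge cH$.

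At a cut along $x$ or $y$, (B.5) shows that the slope of the marginal is of order $H$ in absolute value and varies by $O(\delta H^2)$. Differentiating (3.1) gives $|g'|\le\frac12(\sup\mu'-\inf\mu')$. Hence $\ln|g|$ is $C\delta H$-Lipschitz. The ratio of $(\Delta^\star)^{1/2}$ at $u$ to its value at $\frac12$ is therefore at most
$$\exp\big(-2(u-\tfrac12)^2+C\delta H|u-\tfrac12|\big).$$
Near-optimality forces $|u-\frac12|\le C\delta H$. These errors are summable over the scales $H$, which preserves (a). For $K_0$ large they also make the sets $F$ nested, which preserves (c).

**Step 4: keeping the tube inside the node.** Suppose now that the cut is along $t_i$. Since $s(A)\ge cH^2$, both children have $t_i$-side at least $c\delta H^2$. This preserves (b).

To preserve (c) we use a nested-interval argument in the spirit of Schmidt (1966). By (B.4), for fixed $\phi$ the set $T(F\times\{\phi\})$ has diameter at most $\eta=C\delta^2hH$ in supremum norm. We include $\eta\le|I|/10$ in the induction hypothesis. It holds at the root, and it implies that the tube has diameter at most $3|I|$.

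If the cutting hyperplane misses the tube, we follow the child that contains the tube. Otherwise we call the cut a *hit*. By (B.4), the parts of the tube over the first and last thirds of $I$ have disjoint $t_i$-ranges. One of them therefore lies in a single child. We follow that child and replace $I$ by the corresponding third.

It remains to check that $I$ stays long enough. After at most $\ell$ hits, $|I|\ge3^{-\ell}h/5$. After more hits, two of the last $\ell+1$ are along the same coordinate. Their hyperplanes are at least $c\delta H^2$ apart, by the bound on the children's sides. Both meet the tube as it was before the earlier of the two. Hence $3\cdot3^{\ell+1}|I|\ge c\delta H^2$.

In either case $|I|\ge c\delta hH$, which exceeds $10\eta$ for small $\delta$. The induction is complete. Since the tree is finite, the branch reaches $n_x=n_y=N$.

**Step 5: the stall.** At this point $(h_x,h_y)\in F$. The last cut was along $y$, so $h_z\le Ch$ and $w\le C\delta h^2$. Fix $\phi\in I$ and put $\bar t=T(h_x,h_y,\phi)\in Q$. From now on, at each cut along $t$ we follow a child containing $\bar t$.

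We claim that, for a large constant $K_1$, neither $x$ nor $y$ is cut as long as $|A|>K_1h^{2D_-}$.

By (B.5), the $z$-marginal has slope at least $(1.9-C\delta)h$. Thus
$$4s(A)\ge1.8\,hh_z. \tag{B.7}$$
By (B.3) and Taylor's formula, the average of $\tau_x(x,\cdot,0,\bar t)$ over $[0,h_y]$ is $O(h^{p-1})$ for $x\le h_x$. The same holds with $x$ and $y$ exchanged. Moreover $\tau_{xz}=3+O(\delta)$ and $\tau_{yz}=-2+O(\delta)$, while $\tau_{xt_i}$ and $\tau_{yt_i}$ are $O(1)$. Hence
$$4\max(s_x,s_y)\le(1.5+C\delta)hh_z+Chw+Ch^p.$$
With (B.2) and (B.7), this gives $\max(s_x,s_y)\le0.9\,s(A)+Ch^p$.

The same two inequalities give $|A|\le Ch\,s(A)^{d-2}$. Recall that $2D_-=1+p(d-2)$. If $|A|>K_1h^{2D_-}$, it follows that $s(A)\ge(K_1/C)^{1/(d-2)}h^p$. For $K_1$ large we get $\max(s_x,s_y)\le0.95\,s(A)$, and (B.1) rules out cuts along $x$ and $y$. This proves the claim.

**Step 6: conclusion.** Constants may now depend on the model. The branch reaches a node of volume at most $K_1h^{2D_-}=O(v_n)$ whose $x$- and $y$-sides are at least $h/2$. Any leaf inside this node has volume at least $cv_n$. Each of its sides is therefore at least a fixed fraction of the corresponding side of the node.

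Since $\tau_{xy}\ge\delta/2$, the mixed difference of $\tau$ over the four corners of an $(x,y)$-section of the leaf is at least $ch^2$. The oscillation of $\tau$ on the leaf is thus at least $ch^2\ge cv_n^{1/D_-}$. □
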